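\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\err}{err}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cX}{\mathcal X}
\newcommand{\Pe}{P_{\mathrm{error}}}

\begin{document}

\title{Error exponents of classical-quantum channels for many rates at once\\ and for codes of limited constraint length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Renes and, independently, Li and Yang showed that at each fixed rate $R$ a classical-quantum (CQ) channel admits block codes whose error decays with the random coding exponent $E_r(R)=\max_{s\in[0,1]}[E_0(s)-sR]$. For channels with finite input alphabet and finite-dimensional output, we strengthen this theorem in two ways. First, subexponentially many codes of different rates can share a single decoder, which is not told which code is in use, and each code still attains the random coding exponent of its own rate. Second, the bound extends to codes of length $n$ in which each message bit affects only $\nu$ consecutive channel inputs. For $\log n\ll\nu\ll n$ and rates strictly between the cutoff rate $E_0(1)$ and the capacity, we prove a matching converse: the optimal error probability is $2^{-\nu E_0(s)+o(\nu)}$, where $s>0$ solves $E_0(s)=sR$. This exponent exceeds $E_r(R)$, by a factor that diverges at capacity. These are the CQ forms of classical theorems of Csisz\'ar and of Yudkin and Viterbi.

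The proof rests on two dimension-free one-shot bounds. One compares a CQ channel with an erasure channel of erasure probability $2^{-E_0(s)}$, for every outer code with randomly labelled symbols. The other merges independent random codes at a cost polynomial in their number. As a further consequence we obtain the error exponent of joint source-channel coding over CQ channels, provided the dominant source type has entropy above the critical rate.
\end{abstract}

\section{Introduction}

The error exponent $E(W,R)$ of a channel $W$ measures how quickly the error probability of the best code of rate $R$ vanishes with the blocklength $n$. Suppose that $W$ maps a letter $x$ of a finite alphabet $\cX$ to a state $\rho_x$ of a finite-dimensional quantum system. The quantum version of Gallager's auxiliary function~\cite{gallager,holevo} is
\begin{equation}
E_0(s,P)=-\log\tr\Big[\Big(\sum_{x}P(x)\rho_x^{1/(1+s)}\Big)^{1+s}\Big],\qquad E_0(s)=\max_P E_0(s,P)\,,
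\end{equation}
and it is now known that
\begin{equation}\label{eq:known}
E_r(R):=\max_{s\in[0,1]}\,[E_0(s)-sR]\;\le\;E(W,R)\;\le\;\sup_{s\ge0}\,[E_0(s)-sR]\,.
\end{equation}
The upper bound is due to Dalai~\cite{dalai}. The lower bound is the main theorem of Renes~\cite{renes} and was found independently by Li and Yang~\cite{liyang}. The two agree at all rates above a critical rate $R_{\mathrm{crit}}$.

The lower bound concerns one code, of a rate known to the receiver, in which each message bit may affect the whole codeword. Here we show that neither feature is needed. Consider $L$ codes of length $n$, where code $i$ carries $K_i$ bits and each bit affects only $\nu_i$ consecutive inputs. Theorem~\ref{thm:main} states that, for any $s_1,\dots,s_L\in(0,1]$, such codes exist together with a single measurement that identifies both the code and the message, and whose error probability on code $i$ is
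\begin{equation}\label{eq:intro}
\varepsilon_i\le \frac{20\,n^2L^4}{s_i}\;2^{-\min\{(\nu_i-1)E_0(s_i),\;nE_0(s_i)-s_iK_i\}}\,.
\end{equation}
The lower bound in \eqref{eq:known} is the case $L=1$, $\nu_1=n$.

For $\nu_i=n$ and subexponential $L$, every code attains the random coding exponent of its own rate, as if the others were absent. Csisz\'ar proved this for classical channels~\cite{csiszar}. For $L=1$ and $\log n\ll\nu\ll n$, the bound gives the exponent that Yudkin~\cite{yudkin} and Viterbi~\cite{viterbi} found for classical convolutional codes; see also Forney~\cite{forney}. We prove that this exponent is optimal for CQ channels at all rates strictly between $E_0(1)$ and the capacity. We do not raise the lower bound on $E(W,R)$ itself, which is in any case impossible above $R_{\mathrm{crit}}$.

The closest work since~\cite{renes,liyang} is that of Cheng and Liu~\cite{chengliu}, who proved the random coding bound in one-shot form with a prefactor below $1.102$, and later sharpened the underlying inequality~\cite{sharp}. For a single unconstrained code their prefactor is better than ours. Their theorem, however, concerns independently drawn codewords and one value of $s$. In \eqref{eq:intro} each code has its own value of $s$, and for $\nu<n$ many pairs of codewords coincide on long stretches. Simultaneous decoding with tilted states has also been studied by Wilde~\cite{wilde}. To our knowledge, neither Csisz\'ar's theorem nor the Yudkin--Viterbi exponent has been established for general CQ channels. The classical proofs do not carry over directly. Viterbi's applies a union bound to the error events of the maximum-likelihood decoder. Csisz\'ar's uses a channel-independent decoder, and Watanabe, Hayashi, Matsuura, and Cheng~\cite{watanabe} have shown that such schemes cannot attain $E_r$ on all CQ channels.

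We instead work with two trace functionals that control the optimal error probability. The first is the Petz R\'enyi conditional entropy. A concavity argument lets us replace the channel, one use at a time, by an erasure channel. This is in the spirit of Samorodnitsky's comparison of noise with erasures on the Boolean cube~\cite{samorodnitsky}. The second is the Holevo--Curlander functional studied by Tyson~\cite{tyson}. Under it, the interference between two codes is an inner product up to a constant factor. The interference between two independent random codes is therefore controlled by that of each code with an independent copy of itself.

Section~\ref{sec:setup} collects the facts we need. Section~\ref{sec:main} derives the main result from two lemmas, which are proved in Section~\ref{sec:oneshot}. Section~\ref{sec:tight} treats joint source-channel coding and proves the converse for limited constraint length.

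\section{Mathematical setup}\label{sec:setup}

\subsection{The auxiliary function}\label{sec:aux}

Throughout, $\cX$ is finite, Hilbert spaces are finite-dimensional, $\log$ is to base two, and $\alpha=1/(1+s)$. The capacity of $W$ is $C$. By the quantum Sibson identity~\cite{sharma}, $E_0(s,P)/s$ is the Petz R\'enyi mutual information of order $\alpha$. It is therefore nonincreasing in $s$ and tends to the Holevo information as $s\downarrow0$. Consequently $E_0(s)/s$ is continuous and nonincreasing on $(0,\infty)$, tends to $C$ as $s\downarrow 0$, and
\begin{equation}\label{eq:E0bound}
0\le E_0(s)\le sC\le s\log|\cX|\,.
\end{equation}
The function $E_0(s)$ itself is nondecreasing~\cite{holevo}.

For $E_0(1)<R<C$ there is a unique $s_R>0$ with
\begin{equation}\label{eq:sR}
E_0(s_R)=s_RR\,,
\end{equation}
and $s_R<1$. Indeed, the positive solutions form a nonempty closed interval inside $(0,1)$. If $P$ is optimal at its right endpoint, monotonicity forces $E_0(s,P)=sR$ on the whole interval. The function $E_0(\cdot,P)$ is real analytic on $(0,\infty)$, because the support of $\sum_xP(x)\rho_x^\alpha$ does not depend on $\alpha$. An interval of positive length would thus give $E_0(1,P)=R>E_0(1)$, which is impossible.

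We also need Holevo's optimality condition~\cite{holevo}. Let $P$ attain $E_0(s)$ and put $\bar a=\sum_xP(x)\rho_x^\alpha$. Differentiating in $P$ shows that $\tr[\rho_x^\alpha\bar a^s]\ge\tr[\bar a^{1+s}]$ for all $x$. Hence the state $\sigma=\bar a^{1+s}/\tr[\bar a^{1+s}]$ satisfies
\begin{equation}\label{eq:center}
\tr[\rho_x^\alpha\sigma^{1-\alpha}]\ge2^{-\alpha E_0(s)}\qquad\text{for all }x\in\cX\,.
\end{equation}

\subsection{State discrimination}

A \emph{family} $\cA=(A_m)$ is a finite list of positive semidefinite operators on a common space, and $\cA\cup\cB$ denotes the concatenation of two lists. The optimal weighted error of a family is
\begin{equation}
\err(\cA)=\min_\Lambda\sum_m\tr[A_m(I-\Lambda_m)]\,,
\end{equation}
where the minimum is over POVMs. The empty family has error zero. We use three known estimates.

First, if $\sum_m\tr A_m=1$ and $s>0$, then
\begin{equation}\label{eq:renyi}
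\err(\cA)\le\frac1s\ln\tr\Big[\Big(\sum_mA_m^\alpha\Big)^{1+s}\Big]\,.
\end{equation}
To see this, consider the state $\sum_m|m\rangle\langle m|_M\otimes A_m$. It satisfies $1-\err(\cA)=2^{-H_{\min}(M|B)}$~\cite{krs} and $H_{\min}\le H\le\bar H^\uparrow_\alpha$, where the Petz conditional entropy is $\bar H_\alpha^\uparrow(M|B)=\frac1s\log\tr[(\sum_mA_m^\alpha)^{1+s}]$~\cite{tomamichel}. Now apply $y\le-\ln(1-y)$.

Second, define
\begin{equation}
S_{\cA}=\Big(\sum_mA_m^2\Big)^{1/2},\qquad \Gamma(\cA)=\sum_m\tr A_m-\tr S_{\cA}\,.
\end{equation}
The generalized Holevo--Curlander bounds~\cite[Theorem 10]{tyson} state that
\begin{equation}\label{eq:tyson}
0\le\Gamma(\cA)\le\err(\cA)\le2\Gamma(\cA)\,.
\end{equation}
All terms are homogeneous, so no normalization is needed.

Third, let $A=\sum_ia_i\Pi_i$ and $B=\sum_jb_j\Pi'_j$ be spectral decompositions of positive semidefinite operators. The Nussbaum--Szko\l a bound~\cite{ns,ansv} states that for all $0\le T\le I$,
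\begin{equation}\label{eq:ns}
\tr[A(I-T)]+\tr[BT]\ge\tfrac12\sum_{i,j}\min\{a_i,b_j\}\tr[\Pi_i\Pi'_j]\,.
\end{equation}

\subsection{Constraint length and common decoders}

An \emph{$(n,K,\nu)$ code}, with $K\ge1$ and $1\le\nu\le n$, is a map $m\mapsto(x_1(m),\dots,x_n(m))$ from $\{0,1\}^K$ to $\cX^n$ with the following property. Each bit $j$ has a \emph{window} $I_j$ of $\nu$ consecutive positions in $[n]=\{1,\dots,n\}$, and $x_t(m)$ depends only on the bits $m_j$ with $t\in I_j$. We call $\nu$ the constraint length. The choice $\nu=n$ imposes no restriction. Terminated convolutional codes are examples with $\nu<n$, and so are sequences of block codes of length $\nu$.

Messages are uniformly distributed, and $\Pe(\cC)$ is the error probability of a code $\cC$ on $W^{\otimes n}$ under optimal decoding. Its minimum over all $(n,K,\nu)$ codes is $\Pe^\star(n,K,\nu)$.

A \emph{common decoder} for codes $\cC_1,\dots,\cC_L$ of length $n$ is one POVM whose outcomes are pairs $(i,m)$, with $m$ a message of $\cC_i$. Its error probability $\varepsilon_i$ on $\cC_i$ is the probability that the outcome differs from $(i,m)$ when a uniformly random message $m$ is sent using $\cC_i$.

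\section{Main result: Simultaneous lower bounds for all rates and constraint lengths}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $W$ be a CQ channel with finite input alphabet and finite-dimensional output, and let $n,L\ge1$. For $i=1,\dots,L$, fix integers $K_i\ge1$ and $1\le\nu_i\le n$, and a number $s_i\in(0,1]$. Then there are $(n,K_i,\nu_i)$ codes $\cC_i$ and a common decoder such that, for every $i$,
\begin{equation}\label{eq:main}
\varepsilon_i\le20L^4\eta_i\,,\qquad\text{where}\quad \eta_i=\frac{n^2}{s_i}\,2^{-\min\{(\nu_i-1)E_0(s_i),\;nE_0(s_i)-s_iK_i\}}\,.
\end{equation}
\end{theorem}

\begin{proof}
We use two lemmas, whose proofs are deferred to Section~\ref{sec:oneshot}. The first reduces the analysis of a random code with overlapping codewords to counting the messages that remain possible after erasures.

\begin{lemma}\label{lem:erasure}
Let $f_1,\dots,f_n$ be arbitrary functions on a finite message set $\cM$, let $P$ be an input distribution, and let $s\in(0,1]$. Draw letters $X_t(e)\sim P$ independently for each position $t$ and each value $e$ of $f_t$, and let $\cC$ be the code $x_t(m)=X_t(f_t(m))$. Let $\cD\subseteq[n]$ contain each position independently with probability $\theta=2^{-E_0(s,P)}$, and put
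\[
N_{\cD}(m)=\big|\{m'\in\cM: f_t(m')=f_t(m)\text{ for all }t\notin\cD\}\big|\,.
\]
Then, with $m$ uniform on $\cM$ and independent of $\cD$,
\begin{equation}
\E\,\Pe(\cC)\le\frac1s\ln\E\big[N_{\cD}(m)^s\big]\,.
\end{equation}
\end{lemma}

The second lemma merges different ensembles. For a random family $\cA$, let $\cA^{(k)}$ denote the union of $k$ independent copies. All our random families take finitely many values.

\begin{lemma}\label{lem:merge}
Let $k$ be a power of two and let $\cA_1,\dots,\cA_k$ be independent random families on the same space. Then
\begin{equation}
\E\err(\cA_1\cup\dots\cup\cA_k)\le2k^{1/4}\sum_{i=1}^k\E\err\big(\cA_i^{(k)}\big)\,.
\end{equation}
\end{lemma}

Let $k$ be the power of two with $L\le k<2L$. We first describe the ensemble for one index $i$, which we omit from the notation. Take $P$ to attain $E_0(s)$ and put $n'=n-\nu+1$. Let the window $I_j$ start at position $\lceil jn'/K\rceil$. Then any $u$ consecutive positions contain at most $uK/n'+1$ starting points. For each $t$ and each value of the bits $(m_j:t\in I_j)$, draw the input at position $t$ independently from $P$. This defines a random $(n,K,\nu)$ code.

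The union of $k$ independent copies of this code is of the form considered in Lemma~\ref{lem:erasure}. Its messages are pairs $(c,m)\in[k]\times\{0,1\}^K$, and $f_t(c,m)=(c,(m_j:t\in I_j))$. Given the values $f_t$ for $t\notin\cD$, bit $j$ is undetermined exactly when $I_j\subseteq\cD$, and $c$ is determined unless $\cD=[n]$.

Call an interval $J\subseteq[n]$ \emph{long} if $|J|\ge\nu$. Set $g(J)=2^{s|\{j:I_j\subseteq J\}|}$ for $J\ne[n]$, and $g([n])=(k2^K)^s$. Then $N_{\cD}^s$ is the product of $g(J)$ over the long maximal intervals of $\cD$. A given collection of disjoint intervals lies in $\cD$ with probability $\prod_J\theta^{|J|}$. Summing over all collections of disjoint long intervals gives
\begin{equation}\label{eq:runs}
\E[N_{\cD}^s]\le\prod_{J\text{ long}}\big(1+\theta^{|J|}g(J)\big)\le\exp\Big(\sum_{J\text{ long}}\theta^{|J|}g(J)\Big)\,.
\end{equation}
Write $|J|=\nu-1+u$ with $1\le u\le n'$. The windows contained in $J$ start in its first $u$ positions, so
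\begin{equation}
\theta^{|J|}g(J)\le2k\,\theta^{\nu-1+u}\,2^{suK/n'}\le2k\max\{\theta^{\nu-1},\,\theta^n2^{sK}\}\,.
\end{equation}
The second step holds because the middle expression is monotone in $u\in[0,n']$. There are at most $n^2$ intervals. By Lemma~\ref{lem:erasure}, the union of $k$ copies therefore has expected error probability at most $2k\eta$.

Now draw $\cC_1,\dots,\cC_L$ independently from their ensembles. Let $\cA_i$ be the family of output states of $\cC_i$, each multiplied by $2^{-K_i}/\eta_i$, and let $\cA_i$ be empty for $L<i\le k$. For $i\le L$ the family $\cA_i^{(k)}$ has total weight $k/\eta_i$, so $\E\err(\cA_i^{(k)})\le2k^2$. Lemma~\ref{lem:merge} yields
\begin{equation}
\E\err(\cA_1\cup\dots\cup\cA_L)\le4Lk^{9/4}\le20L^4\,.
\end{equation}
The quantity under the expectation is the minimum of $\sum_i\varepsilon_i/\eta_i$ over common decoders. Hence some choice of codes and decoder has $\sum_i\varepsilon_i/\eta_i\le20L^4$, which implies \eqref{eq:main}.
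\end{proof}

Without a restriction on the constraint length, the theorem takes the following form.

\begin{corollary}\label{cor:rates}
For any $K_1,\dots,K_L\ge1$ there are codes of length $n$, carrying $K_1,\dots,K_L$ bits respectively, and a common decoder such that
\begin{equation}
\varepsilon_i\le20|\cX|\,n^3L^4\,2^{-nE_r(K_i/n)}\qquad\text{for every }i\,.
\end{equation}
\end{corollary}

\begin{proof}
Take $\nu_i=n$. By \eqref{eq:E0bound}, the minimum in \eqref{eq:main} is at least $nE_0(s_i)-s_iK_i-\log|\cX|$. Let $s$ attain $E_r(K_i/n)$. If $s\ge1/n$, choose $s_i=s$. Otherwise $nE_r(K_i/n)\le\log|\cX|$, so the claimed bound exceeds one and any $s_i$ will do.
\end{proof}

The case $L=1$ gives the main theorem of~\cite{renes}. For an example with many rates, take $K_i=i$ for $i\le L=O(n)$, keep the better half of each code, and number the remaining messages consecutively. The result is a single code in which \emph{every} message $m=1,\dots,2^L-1$ has error probability at most $\mathrm{poly}(n)\,2^{-nE_r((\log m)/n)}$. The index of the message has replaced the size of the code.

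Theorem~\ref{thm:main} also shows that, for $0<R<C$, the exponent $E_r(R)$ is already attained with constraint length $\nu=\lceil(1-R/C)n\rceil$. Indeed, \eqref{eq:E0bound} gives $\nu E_0(s)\ge n(E_0(s)-sR)$ for this $\nu$. In the Toeplitz codes of~\cite{renes}, by comparison, the convolution may involve the entire message.

\section{One-shot error probability bounds}\label{sec:oneshot}

\subsection{Comparison with the erasure channel}

\begin{proof}[Proof of Lemma~\ref{lem:erasure}]
Let $F(Z)=\tr[Z^{1+s}]$ for $Z\ge0$. For $Y,Z\ge0$,
\begin{equation}
F(Z+Y)-F(Z)=(1+s)\int_0^1\tr[Y(Z+uY)^s]\,du\,.
\end{equation}
The right-hand side is concave in $Z$, since $z\mapsto z^s$ is operator concave. It follows that
\begin{equation}
G\big((Z_e)_e\big)=F\Big(\sum_eZ_e\Big)-\sum_eF(Z_e)
\end{equation}
is concave in each $Z_e$ when the others are held fixed.

Let $a_e$ be independent copies of $\rho_X^\alpha$ with $X\sim P$, and let $\bar a$ be their mean. Then $F(a_e)=1$ and $F(\bar a)=\theta$. For fixed $Z_e\ge0$, apply Jensen's inequality to each argument in turn. As $F$ is multiplicative under tensor products,
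\[
\E\,G\big((a_e\otimes Z_e)_e\big)\le G\big((\bar a\otimes Z_e)_e\big)=\theta\,G\big((Z_e)_e\big)\,.
\]
Since $\sum_eF(a_e\otimes Z_e)=\sum_eF(Z_e)=F(\sum_e|e\rangle\langle e|\otimes Z_e)$, this can be rewritten as
\begin{equation}\label{eq:replace}
\E\,F\Big(\sum_ea_e\otimes Z_e\Big)\le\theta\,F\Big(\sum_eZ_e\Big)+(1-\theta)\,F\Big(\sum_e|e\rangle\langle e|\otimes Z_e\Big)\,.
\end{equation}

Apply \eqref{eq:replace} to $\sum_m\bigotimes_t\rho_{x_t(m)}^\alpha$ at the positions $t=1,\dots,n$ in turn. At position $t$, condition on the randomness at all other positions and group the messages by $e=f_t(m)$. The expectation of $F$ does not decrease if the $t$-th tensor factor is deleted with probability $\theta$, and is otherwise replaced by $|f_t(m)\rangle\langle f_t(m)|$. After $n$ steps,
\begin{equation}
\E\,F\Big(\sum_m\bigotimes_{t}\rho_{x_t(m)}^\alpha\Big)\le\E\,F\Big(\sum_m\bigotimes_{t\notin\cD}|f_t(m)\rangle\langle f_t(m)|\Big)=\E\sum_mN_{\cD}(m)^s\,.
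\end{equation}
The equality holds because a class of $N$ messages that agree outside $\cD$ contributes one eigenvalue $N$. Divide by $|\cM|$, and use \eqref{eq:renyi} with $A_m=|\cM|^{-1}\bigotimes_t\rho_{x_t(m)}$ together with concavity of the logarithm.
\end{proof}

For $n=1$ and $f_1(m)=m$, the lemma gives $\E\,\Pe\le\frac1s(|\cM|^s-1)\,2^{-E_0(s,P)}$. Applied to $W^{\otimes n}$, this is a short proof of the lower bound in \eqref{eq:known}.

\subsection{Merging independent codes}

We start with families of two operators. For $A\ge0$ and $t>0$, put $A_t=A^2(A^2+t^2)^{-1}$. With spectral decompositions as in \eqref{eq:ns}, define
\begin{equation}\label{eq:kappa}
\kappa(A,B)=\frac1\pi\int_0^\infty\tr[A_tB_t]\,dt=\sum_{i,j}\frac{a_ib_j}{2(a_i+b_j)}\tr[\Pi_i\Pi'_j]\,,
\end{equation}
where terms with $a_ib_j=0$ vanish. The first expression shows that $\kappa(A,B)$ is an inner product of the functions $t\mapsto A_t$ and $t\mapsto B_t$.

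Upper bounds on discrimination error by such spectral sums go back to Li~\cite{li}, and Cheng and Liu~\cite{pairwise} gave a dimension-free comparison of the binary error with the harmonic-mean sum. The next lemma is a variant of that comparison, with a direct proof.

\begin{lemma}\label{lem:kernel}
For all $A,B\ge0$, we have $\kappa(A,B)\le\Gamma(A,B)\le2^{5/4}\kappa(A,B)$.
\end{lemma}

\begin{proof}
The identity $\int_0^\infty\ln(1+a^2/t^2)\,dt=\pi a$ gives $\tr\sqrt Z=\frac1\pi\int_0^\infty\ln\det(I+Z/t^2)\,dt$ for $Z\ge0$. Moreover,
\[
I+(A^2+B^2)/t^2=(I+A^2/t^2)(I-A_tB_t)(I+B^2/t^2)\,.
\]
The eigenvalues of $A_tB_t$ lie in $[0,1)$, and so
\begin{equation}\label{eq:series}
\Gamma(A,B)=-\frac1\pi\int_0^\infty\ln\det(I-A_tB_t)\,dt=\frac1\pi\int_0^\infty\sum_{l\ge1}\frac1l\tr[(A_tB_t)^l]\,dt\,.
\end{equation}
All terms are nonnegative, and the term $l=1$ gives the lower bound.

For the upper bound, insert the Lieb--Thirring inequality $\tr[(A_tB_t)^l]\le\tr[A_t^lB_t^l]$~\cite{liebthirring} and expand in the spectral projections. The scalar case of \eqref{eq:series} then gives
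\[
\Gamma(A,B)\le\sum_{i,j}\Big(a_i+b_j-\sqrt{a_i^2+b_j^2}\Big)\tr[\Pi_i\Pi'_j]\,.
\]
For $a,b>0$, the bound $\sqrt{a^2+b^2}\ge(a+b)/\sqrt2$ implies
\[
a+b-\sqrt{a^2+b^2}=\frac{2ab}{a+b+\sqrt{a^2+b^2}}\le(8-4\sqrt2)\,\frac{ab}{2(a+b)}\,,
\]
and $8-4\sqrt2<2^{5/4}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:merge}]
The definition of $\Gamma$ gives the exact decomposition
\begin{equation}\label{eq:chain}
\Gamma(\cA\cup\cB)=\Gamma(\cA)+\Gamma(\cB)+\Gamma(S_{\cA},S_{\cB})\,.
\end{equation}
For a random family $\cA$, write $\gamma(\cA)=\E\,\Gamma(\cA)$ and let $\mu_{\cA}$ be the function $t\mapsto\E[(S_{\cA})_t]$. We use the inner product from \eqref{eq:kappa}. If $\cA'$ is an independent copy of $\cA$, then Lemma~\ref{lem:kernel} and \eqref{eq:chain} give
\begin{equation}
\|\mu_{\cA}\|^2=\E\,\kappa(S_{\cA},S_{\cA'})\le\E\,\Gamma(S_{\cA},S_{\cA'})=\gamma(\cA^{(2)})-2\gamma(\cA)\,.
\end{equation}
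If $\cA$ and $\cB$ are independent, the other half of Lemma~\ref{lem:kernel} gives
\begin{equation}
\E\,\Gamma(S_{\cA},S_{\cB})\le2^{5/4}\langle\mu_{\cA},\mu_{\cB}\rangle\le2^{1/4}\big(\|\mu_{\cA}\|^2+\|\mu_{\cB}\|^2\big)\,.
\end{equation}
Substitute these bounds into \eqref{eq:chain}. The nonnegative terms $\gamma(\cA)$ and $\gamma(\cB)$ appear with coefficient $1-2^{5/4}<0$ and may be dropped. Therefore
\begin{equation}\label{eq:double}
\gamma(\cA\cup\cB)\le2^{1/4}\big(\gamma(\cA^{(2)})+\gamma(\cB^{(2)})\big)\,.
\end{equation}

We claim that $\gamma(\cA_1\cup\dots\cup\cA_k)\le k^{1/4}\sum_i\gamma(\cA_i^{(k)})$. This is trivial for $k=1$. For $k>1$, apply \eqref{eq:double} to the two halves of the union. Each doubled half is a union of $k/2$ independent families $\cA_i^{(2)}$, so the claim follows by induction. The lemma now follows from \eqref{eq:tyson}.
\end{proof}

\section{Tight exponents for source-channel coding and limited constraint length}\label{sec:tight}

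\subsection{Joint source-channel coding}

Let $\Pe^\star(Q,n)$ be the least error probability with which $n$ letters of an i.i.d.\ source $Q$ on a finite alphabet can be sent over $W^{\otimes n}$. Csisz\'ar's argument~\cite{csiszar} turns Corollary~\ref{cor:rates} into the following statement.

\begin{theorem}\label{thm:jscc}
Let $E_J=\min_{Q'}[D(Q'\|Q)+E_r(H(Q'))]$, where $Q'$ ranges over distributions on the source alphabet. Then
\begin{equation}
\liminf_{n\to\infty}\,-\tfrac1n\log\Pe^\star(Q,n)\ge E_J\,.
\end{equation}
If some minimizer has $H(Q')>R_{\mathrm{crit}}$, then the limit exists and equals $E_J$.
\end{theorem}

\begin{proof}
Apply Corollary~\ref{cor:rates} with one code of $\lfloor nH(Q')\rfloor+1$ bits for each of the polynomially many types $Q'$. The type class of $Q'$ has at most $2^{nH(Q')}$ elements and probability at most $2^{-nD(Q'\|Q)}$. Assign its elements, which are equiprobable, to the most reliable messages of its code. Since $E_r$ is $1$-Lipschitz, summing over types gives an error of at most $\mathrm{poly}(n)\,2^{-nE_J}$.

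Conversely, let $Q'$ be a minimizer and take $R_{\mathrm{crit}}<R<H(Q')$. For large $n$ there is a type class of probability $2^{-nD(Q'\|Q)-o(n)}$ with more than $2^{nR}$ elements. Restricting any scheme to the most reliable elements of this class gives a channel code of rate $R$. By \eqref{eq:known}, the upper limit is at most $D(Q'\|Q)+E_r(R)$. Now let $R\uparrow H(Q')$.
\end{proof}

Already for classical channels, $E_J$ can exceed the source-channel exponent of Gallager, which uses a single input distribution~\cite{zhong,tauste}.

\subsection{The exponent with respect to constraint length}

\begin{theorem}\label{thm:viterbi}
Let $E_0(1)<R<C$, and let $s_R$ be as in \eqref{eq:sR}. Suppose that $K/n\to R$, $\nu/n\to0$, and $\nu/\log n\to\infty$ as $n\to\infty$. Then
\begin{equation}
\lim_{n\to\infty}\,-\tfrac1\nu\log\Pe^\star(n,K,\nu)=E_0(s_R)\,.
\end{equation}
\end{theorem}

Applying \eqref{eq:known} to consecutive blocks of length $\nu$ would give the exponent $E_r(R)$ here. The maximum defining $E_r(R)$ is attained at some $s\in(0,s_R)$, so $E_r(R)<E_0(s_R)$. Moreover, $E_r(R)\le s_R(C-R)$ by \eqref{eq:E0bound}. Thus $E_0(s_R)/E_r(R)\ge R/(C-R)$, which diverges at capacity.

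For the converse we follow Viterbi~\cite{viterbi} in isolating a stretch of the code that carries too many bits. Applying the upper bound in \eqref{eq:known} to a stretch of fixed length would only give a bound in terms of the concave envelope of $E_0$. We avoid this loss by letting the length of the stretch depend on the codeword.

\begin{proof}
If $0<s<s_R$, then $E_0(s)>sR$, so $nE_0(s)-sK\ge\nu E_0(s)$ for large $n$. Theorem~\ref{thm:main} with $L=1$ shows that the lower limit is at least $E_0(s)$. Letting $s\uparrow s_R$ proves achievability.

For the converse, fix $s>s_R$, a number $r$ with $E_0(s)/s<r<R$, and $\delta>0$. Choose a positive integer $\lambda$ such that
\begin{equation}\label{eq:lambda}
(\lambda+1)E_0(s)/s+\delta\le\lambda r\,.
\end{equation}
Consider any $(n,K,\nu)$ code and any decoder $(\Lambda_m)$, with error probability $\varepsilon$. Extend all codewords beyond position $n$ by a fixed letter, whose outputs the decoder ignores. Below, ``large $n$'' does not depend on the code.

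\emph{Step 1: a dense starting point.} For large $n$ there is an $a\in\{0,\dots,n-1\}$ such that, for every integer $1\le u\le\lambda\nu$, at least $ru$ windows start in $(a,a+u]$. Otherwise we could cover $[n]$ greedily by consecutive intervals violating this condition. That would give $K<r(n+\lambda\nu)$, contrary to $K/n\to R>r$. Put $J_u=(a,a+u+\nu]$ for $0\le u\le\lambda\nu$. Then $J_u$ contains the windows of at least $ru$ bits.

\emph{Step 2: choosing the length.} Let $\sigma=\sum_jb_j\Pi'_j$ be the state in \eqref{eq:center}, and write $\rho_x=\sum_ia_{x,i}\Pi_{x,i}$. Define the probability distributions
\[
p_x(i,j)=a_{x,i}\tr[\Pi_{x,i}\Pi'_j]\,,\qquad q_x(i,j)=b_j\tr[\Pi_{x,i}\Pi'_j]\,,\qquad w_x=\frac{p_x^\alpha q_x^{1-\alpha}}{\tr[\rho_x^\alpha\sigma^{1-\alpha}]}\,.
\]
The relative entropies $U(x)=D(w_x\|p_x)$ and $V(x)=D(w_x\|q_x)$ are finite and nonnegative. They satisfy $\alpha U(x)+(1-\alpha)V(x)=-\log\tr[\rho_x^\alpha\sigma^{1-\alpha}]$, so \eqref{eq:center} gives
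\begin{equation}\label{eq:UV}
U(x)+sV(x)\le E_0(s)\,.
\end{equation}
Let $U_u(m)$ and $V_u(m)$ be the sums of $U(x_t(m))$ and $V(x_t(m))$ over $t\in J_u$. Let $u(m)$ be the least $u$ for which
\begin{equation}\label{eq:stop}
V_u(m)+\delta\nu\le ru\,.
\end{equation}
This inequality fails at $u=0$, and it holds at $u=\lambda\nu$ by \eqref{eq:lambda} and \eqref{eq:UV}. Hence $1\le u(m)\le\lambda\nu$. For $u=u(m)$, minimality gives $V_u(m)\ge V_{u-1}(m)>r(u-1)-\delta\nu$. Using \eqref{eq:UV} and $E_0(s)<sr$, we obtain
\begin{equation}\label{eq:Ubound}
U_u(m)\le(u+\nu)E_0(s)-sV_u(m)\le\nu E_0(s)+s\delta\nu+sr\,.
\end{equation}
Fix a value $u$ that equals $u(m)$ for at least a fraction $1/(\lambda\nu)$ of the messages.

\emph{Step 3: reduction to a binary test.} Write the output state of message $m$ as $\rho_m\otimes\tau_m$, where $\rho_m$ is the part on $J_u$. Define a test on $J_u$ by
\[
T_m=\tr_{J_u^c}[\Lambda_m(I\otimes\tau_m)]\,.
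\]
The average of $e_m=\tr[\rho_m(I-T_m)]$ over all messages is $\varepsilon$. Messages that differ only in bits whose windows lie in $J_u$ have the same $\tau_m$, so their tests sum to at most $I$. The average of $\beta_m=\tr[\sigma^{\otimes|J_u|}T_m]$ is therefore at most $2^{-ru}$. By Markov's inequality, some message $m$ with $u(m)=u$ satisfies
\begin{equation}\label{eq:markov}
e_m\le3\lambda\nu\,\varepsilon\qquad\text{and}\qquad\beta_m\le3\lambda\nu\,2^{-ru}\,.
\end{equation}

For this message, let $p$, $q$, and $w$ be the products of $p_{x_t(m)}$, $q_{x_t(m)}$, and $w_{x_t(m)}$ over $t\in J_u$. Put $U^*=U_u(m)+\delta\nu/2$ and $V^*=V_u(m)+\delta\nu/2$. Then \eqref{eq:ns} gives
\begin{equation}
2^{U^*}e_m+2^{V^*}\beta_m\ge\tfrac12\sum\min\{2^{U^*}p,\,2^{V^*}q\}\ge\tfrac12\Pr_w\Big[\log\frac wp\le U^*\text{ and }\log\frac wq\le V^*\Big]\,.
\end{equation}
Under $w$, the two log-likelihood ratios have means $U_u(m)$ and $V_u(m)$. Their variances are $O(\nu)$ uniformly, because $\cX$ is finite and $|J_u|\le(\lambda+1)\nu$. By Chebyshev's inequality, the right-hand side is at least $1/4$ for large $n$. On the other hand, \eqref{eq:stop} and \eqref{eq:markov} give $2^{V^*}\beta_m\le3\lambda\nu\,2^{-\delta\nu/2}\le1/8$ for large $n$. Thus $e_m\ge2^{-U^*}/8$, and \eqref{eq:Ubound} and \eqref{eq:markov} yield
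\begin{equation}
\varepsilon\ge\frac1{24\lambda\nu}\,2^{-\nu E_0(s)-(s+1/2)\delta\nu-sr}\,.
\end{equation}
The upper limit is therefore at most $E_0(s)+(s+\frac12)\delta$. Letting $\delta\downarrow0$ and $s\downarrow s_R$ completes the proof.
\end{proof}

For $0<R<E_0(1)$, the achievability argument with $s=1$ gives the exponent $E_0(1)$. We do not claim that this is optimal.

\section{Discussion}

The random coding exponent of a CQ channel can be attained at subexponentially many rates by a single measurement, and it is one case of a bound that holds for every constraint length. This determines two further exponents, in the same ranges where the classical arguments do. The source-channel exponent is fixed when the dominant entropy exceeds the critical rate, and the constraint-length exponent is fixed between the cutoff rate and the capacity.

Our codes are randomly chosen and in general nonlinear, and we make no claim about the circuit size of their decoders. The exact exponents at low rates are left open. So is the tradeoff between constraint length and decoding delay, for which the receiver must recover early bits without first resolving later ones.

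\end{document}
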